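# The Online Price of Opportunity Fairness under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocation is *opportunity fair* if all groups receive the same fraction of what they could obtain alone. We study the welfare cost of this requirement when decisions are made online. The matroid of feasible allocations is known, agents arrive in an adversarial order, and each must be served or rejected as soon as its group is revealed.

Our main result concerns agents assigned independently to $C$ groups with known probabilities $p_c$. If $\max_c p_c\le 1/(C-1)$, then on every finite matroid some online policy always produces a maximum size allocation and is exactly opportunity fair in expectation. When the rank is large, the same policy is nearly fair with high probability. The threshold cannot be raised, even offline.

The known offline bounds $C-1/\max_c p_c$ (above the threshold) and $C-1$ (arbitrary groups) also hold online. The latter is a guarantee on each group's expected share, and requires knowing what each group could obtain alone. For adversarial groups with a fraction $\varepsilon\le1/2$ of noise, under the same conventions, the worst-case price is $\Theta(\min\{C,\sqrt{C/\varepsilon}\})$ both online and offline. Finally, for random groups, the worst ratio between the online and offline prices of an instance lies between $1.341$ and $1.478$.

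## 1 Introduction

Jobs, grants and resettlement places are often allocated one case at a time. The planner may know the pool of candidates and their eligibility in advance, but learn a candidate's protected attribute only when the case is examined. An early decision can then use up the resources that a protected group will need later.

Castera, Garrido-Lucero, Loiseau, Mauras, Molina and Perchet [5] studied the offline version of this problem. In their model the feasible sets of agents form a matroid, and each of $C$ groups must receive the same fraction of its *opportunity level*, the largest number of its members that can be served together. The *price of fairness* is the maximum size of an allocation divided by the maximum size of a fair fractional one.

They proved that the price is at most $C-1$ for arbitrary groups. For groups drawn independently from a distribution $p$, with $\pi=\max_c p_c$, they obtained the limiting bound $\max\{1,C-1/\pi\}$ in large markets whose rank is linear in the number of agents. Fairness is thus asymptotically free when $\pi\le1/(C-1)$.

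Their allocations are computed with all group memberships in hand. We ask whether the conclusion survives without this hindsight. Serving a fixed basis is efficient, but it rewards groups in proportion to their size instead of their opportunity. Waiting for members of a minority risks leaving resources unused. General online tools such as prophet inequalities lose a constant factor, so they cannot show that fairness is free.

**Contributions.** We assume throughout that the matroid is known and that an adaptive adversary chooses the arrival order. The online price is defined through the share guaranteed to every group in expectation (Section 2).

1. *Semi-random setting:* For every finite matroid and every known $p$, the online price is at most $\max\{1,C-1/\pi\}$ (Theorem 4.3). It equals $1$ on all matroids if and only if $\pi\le1/(C-1)$, and the same condition is necessary offline (Corollary 4.4).

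2. *Online rounding:* The policy behind this bound is a lottery over which group has priority, and a single run of a lottery can be very unfair. For random groups, we turn every such lottery into an online policy with the same expected outcome, no loss of welfare, and deviations of the order of the square root of the rank (Theorem 3.4).

3. *Adversarial setting:* A policy that is told only the opportunity levels achieves the tight offline bound $C-1$ (Theorem 4.1). With two groups it is efficient and exactly fair in expectation.

4. *Smoothed setting:* Suppose that adversarial group labels are resampled uniformly with probability $\varepsilon\le1/2$, and that the expected opportunity levels are known. The worst-case price is then $\Theta(\min\{C,\sqrt{C/\varepsilon}\})$, online and offline (Theorem 4.2).

5. *Immediate assignment:* In bipartite matching with random groups, the policy can also commit to a specific resource at each arrival. The bound becomes $\max\{1,2(C-1/\pi)\}$, so fairness remains free when $\pi\le1/(C-\frac12)$ (Theorem 4.6).

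6. *Individual instances:* For random groups, the online price is at most $1.478$ times the offline price of the same instance, and the ratio can exceed $1.341$ (Theorem 4.7). The upper bound is a vector version of a prophet inequality of Esfandiari and Hajiaghayi [8].

Hindsight can therefore help on a particular instance, but the general guarantees $C-1$ and $\max\{1,C-1/\pi\}$ do not need it. Appendix A discusses further related work.

## 2 Model

### 2.1 Matroids and Colorings

Let $M$ be a matroid on a finite set $E$ of agents, with rank function $r$ and rank $k=r(E)\ge1$. Its independent sets are the feasible allocations, and its bases are those of maximum size. An agent is a **loop** if it lies in no basis, a **coloop** if it lies in every basis, and **ordinary** otherwise. We write $M/e$ and $M\setminus e$ for contraction and deletion, which coincide when $e$ is a loop or a coloop. The matroid $U_{1,n}$ consists of $n$ agents competing for one resource.

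A coloring partitions $E$ into groups $E_1,\dots,E_C$, where $C\ge2$. We consider three settings.

- **Adversarial:** the coloring is fixed and arbitrary.
- **$\varepsilon$-smoothed:** starting from an arbitrary base coloring, each agent independently receives a fresh uniform color with probability $\varepsilon\in(0,1]$.
- **Semi-random:** colors are independent with a common law $p$ whose entries are positive. We write $\pi=\max_c p_c$ and $p_{\min}=\min_c p_c$.

The **opportunity levels** and the **independence index** are
$$\bar r_c=\mathbb E[r(E_c)],\qquad \rho=\frac{k}{\sum_c\bar r_c}\in[1/C,1].$$
Let $R(x)=R_M(x)$ be the expected rank of a set that contains each agent independently with probability $x$. This function is concave and non-decreasing, with $R(0)=0$ and $R(1)=k$. In the semi-random setting, $\bar r_c=R(p_c)$.

For $\Lambda\subseteq[C]$ we write $E_\Lambda=\bigcup_{c\in\Lambda}E_c$ and $y(\Lambda)=\sum_{c\in\Lambda}y_c$. The $d$-th unit vector is $\mathbf 1_d$, and vector inequalities are coordinatewise.

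### 2.2 The Online Price of Fairness

Every agent arrives once. At each step an adversary chooses the next agent, its color is revealed, and the policy irrevocably serves or rejects it. The served set must remain independent. The adversary knows the instance and the history, but not the outcomes of random draws that are still unrevealed.

The policy knows $M$ and the numbers $\bar r_c$, as well as $\varepsilon$ or $p$ where relevant. It does not know the adversarial coloring or the base coloring. Let $X_c$ be the number of agents of color $c$ that it serves.

**Definition 2.1.** A policy has **level** $\alpha$ if $\mathbb E[X_c]\ge\alpha\bar r_c$ for every $c$, against every adversary. The **online price of opportunity fairness** is
$$\mathrm{PoF}^{\rm on}=\inf\frac{k}{\alpha\sum_c\bar r_c}=\inf\frac\rho\alpha,$$
where the infimum is over the levels of online policies.

Service beyond the common fraction $\alpha$ is not counted as welfare. In the semi-random setting our policies achieve $\mathbb E[X_c]=\alpha\bar r_c$ exactly. In any setting, a policy of level $\rho$ serves a basis almost surely and satisfies $\mathbb E[X_c]=\rho\bar r_c$, because $\sum_cX_c\le k$.

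The offline price $\mathrm{PoF}^{\rm off}\le\mathrm{PoF}^{\rm on}$ is defined in the same way, for rules that know the instance and see the whole coloring first. For a fixed coloring, the expected outcomes of these rules form the polymatroid of $\Lambda\mapsto r(E_\Lambda)$ [5, Proposition 3.2]. An average of polymatroids is the polymatroid of the averaged function [18, Chapter 44]. Therefore
$$\mathrm{PoF}^{\rm off}=\rho\,\max_{\Lambda}\frac{\sum_{c\in\Lambda}\bar r_c}{\mathbb E[r(E_\Lambda)]},\tag{1}$$
where the maximum is over sets with a positive denominator.

For a fixed coloring, (1) is the price of [5, Corollary 3.3]. For a semi-random coloring, it is the quantity whose limit appears in [5, Proposition 4.7]. A direct sum of copies of an instance has the same value of (1), so our offline lower bounds also hold in arbitrarily large markets.

## 3 Priority Policies and Online Rounding

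Our policies maintain the minor $N$ of $M$ on the agents yet to arrive. Initially $N=M$.

**Definition 3.1.** The **priority policy** for group $d$ serves the arriving agent $e$ if $e$ is a coloop of $N$, or if $e$ has color $d$ and is not a loop of $N$. It replaces $N$ by $N/e$ if it serves $e$, and by $N\setminus e$ otherwise.

**Lemma 3.2.** *For every coloring and every order, the priority policy for $d$ serves a basis containing exactly $r(E_d)$ agents of color $d$.*

*Proof.* The policy never contracts a loop or deletes a coloop. Hence the number of served agents plus the rank of $N$ is always $k$.

Now consider the number of served agents of color $d$ plus the rank in $N$ of the remaining agents of color $d$. Contracting a non-loop of color $d$ raises the first term by one and lowers the second by one. Deleting a loop changes neither term. An agent of another color is either deleted or is a coloop, whose contraction equals its deletion, so it also changes neither term. The sum is therefore always $r(E_d)$. ∎

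Consider the semi-random setting. An agent outside group $d$ is served exactly when it is a coloop, and this is determined before its color is seen. The places not taken by group $d$ are thus shared in proportion to $p$. The expected outcome is the vector $v^d=v^d(M)$ given by
$$v^d_d=R(p_d),\qquad v^d_c=\frac{p_c}{1-p_d}\bigl(k-R(p_d)\bigr)\quad(c\ne d).\tag{2}$$
Let $V(M)$ be the convex hull of $v^1,\dots,v^C$. A lottery over priority policies reaches any point of $V(M)$ in expectation, but a single run may give every resource to one group. We ask for more.

**Definition 3.3.** In the semi-random setting, $y\in\mathbb R_+^C$ is **implementable** if some online policy satisfies, against every adversary and for all $c$ and $t>0$,
$$\mathbb E[X_c]=y_c,\qquad \mathbb P(|X_c-y_c|\ge t)\le2\exp\Bigl(-\frac{t^2}{4k}\Bigr).$$

**Theorem 3.4.** *In the semi-random setting, every $y\in V(M)$ is implementable by a policy that almost surely serves a basis. Every $y'$ with $0\le y'\le y$ is also implementable.*

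*Proof sketch.* Write $y=\sum_d\lambda_dv^d(M)$. In state $N$, the policy promises the groups a future allocation of $\sum_d\lambda_dv^d(N)$. We solve for color-dependent acceptance probabilities under which service so far plus the promise is a martingale. The main step is to prove that these numbers lie in $[0,1]$. This follows from the Moore–Shannon inequality, applied to the event that a random set of remaining agents spans the current one. See Appendices B.2 and B.3. ∎

## 4 Bounding the Online Price of Fairness

### 4.1 Adversarial Price of Fairness

**Theorem 4.1.** *For any fixed or random coloring, a lottery over priority policies that depends only on $k$ and $(\bar r_c)_c$ has level $\rho/(C-1)$. Hence $\mathrm{PoF}^{\rm on}\le C-1$.*

The proof is in Appendix B.4. The bound is tight already offline [5, Theorem 4.1].

**Remark 1.** Without the opportunity levels, the worst-case price is $C$. The uniform lottery over priority policies has level $1/C$, which gives the upper bound. For the lower bound, let $U_{1,C}$ arrive first, with one agent of each color, followed by $f$ coloops. Some group receives at most $1/C$ in expectation from the first part. Give all the coloops a different color. The level is then at most $1/C$, while $\rho=(1+f)/(C+f)\to1$ as $f\to\infty$.

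### 4.2 Smoothed Price of Fairness

The smoothed setting allows protected attributes to be strongly correlated with the agents' positions in the matroid. A constant amount of noise reduces the price from order $C$ to order $\sqrt C$.

**Theorem 4.2.** *Every $\varepsilon$-smoothed instance satisfies*
$$\mathrm{PoF}^{\rm on}\le\min\bigl\{C-1,\sqrt{\rho C/\varepsilon}\bigr\}.$$
*Conversely, for all $C$ and $\varepsilon$, some $\varepsilon$-smoothed instance on a partition matroid satisfies*
$$\mathrm{PoF}^{\rm off}\ge\frac{1-\varepsilon}4\min\bigl\{C,\sqrt{C/\varepsilon}\bigr\}.$$

*Proof sketch.* The noise gives each group a share of any fixed basis. This suffices for groups with small opportunity levels, and the remaining groups are few enough to be served by a priority lottery. See Appendix B.5. ∎

### 4.3 Semi-Random Price of Fairness

We now state our main result.

**Theorem 4.3.** *Consider any matroid in the semi-random setting, and let $L=\rho\,(C-1/\pi)$. The opportunity fair vector*
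$$\Bigl(\frac{\rho\,R(p_c)}{\max\{1,L\}}\Bigr)_{c\in[C]}$$
*is implementable. In particular,*
$$\mathrm{PoF}^{\rm on}\le\max\{1,\rho\,(C-1/\pi)\}\le\max\{1,C-1/\pi\}.$$

*Proof.* Let $\sigma(x)=R(x)-kx$, a concave function that vanishes at $0$ and $1$. Put $\sigma_c=\sigma(p_c)$ and $s_c=\sigma_c/(1-p_c)$. Equation (2) reads
$$v^d=kp+s_d(\mathbf 1_d-p).\tag{3}$$
Let $y^*_c=\rho R(p_c)$, the fair vector of total size $k$. Since $k=\rho(k+\sum_d\sigma_d)$,
$$y^*-kp=\rho\sum_d\sigma_d(\mathbf 1_d-p).\tag{4}$$
If $\sigma\equiv0$, then $y^*=kp=v^1$ and Theorem 3.4 applies. Otherwise every $s_d$ is positive. We use the identity
$$\sum_dp_d(\mathbf 1_d-p)=0.\tag{5}$$
By (3) and (5), averaging the $v^d$ with weights proportional to $p_d/s_d$ gives $kp$. Hence $kp\in V(M)$.

Define
$$\lambda_d=\frac{\rho}{s_d}\Bigl(\sigma_d-p_d\frac{\sigma(\pi)}{\pi}\Bigr).\tag{6}$$
By concavity, $\sigma(x)/x$ is non-increasing, so $\lambda_d\ge0$. Equations (3)–(5) give
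$$y^*=kp+\sum_d\lambda_d(v^d-kp).$$
By concavity again, $\sigma(x)/(1-x)$ is non-decreasing, so $\sigma(\pi)\ge(1-\pi)s_d$. It follows that
$$\lambda_d\le\rho\Bigl(1-p_d-p_d\frac{1-\pi}\pi\Bigr)=\rho\Bigl(1-\frac{p_d}\pi\Bigr),\qquad\text{and hence}\qquad\sum_d\lambda_d\le L.$$
Let $L'=\max\{1,L\}$. The point $kp+(y^*-kp)/L'$ is a convex combination of $kp$ and the $v^d$, so it lies in $V(M)$. It dominates $y^*/L'$, and Theorem 3.4 concludes the proof. ∎

**Example.** Two agents compete for one resource, and $p=(1/4,3/4)$. The opportunity levels are $7/16$ and $15/16$, so the minority should be served with probability $7/22$. Serving the first agent gives it $1/4$, and its priority policy gives it $7/16$. Formula (6) selects the priority policy with probability $4/11$, which yields $7/22$.

The theorem determines exactly which distributions make fairness free on all matroids.

**Corollary 4.4.** *For a distribution $p$ with positive entries, the following are equivalent:*

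1. *$\pi\le1/(C-1)$;*
2. *$\mathrm{PoF}^{\rm on}=1$ for every matroid;*
3. *$\mathrm{PoF}^{\rm off}=1$ for every partition matroid.*

*When they hold, the policy of Theorem 4.3 almost surely serves a basis. Moreover, for $0<\zeta<1/4$, with probability at least $1-4C\exp(-\zeta^2p_{\min}^2k/4)$,*
$$\frac{X_c}{r(E_c)}\ge(1-4\zeta)\,\frac{X_{c'}}{r(E_{c'})}\qquad\text{for all }c,c'.$$

The last inequality compares the realized allocation with the realized opportunity levels. For fixed $p$ it only needs $k\to\infty$, however small the rank is relative to the number of agents.

Above the threshold, the worst cases online and offline differ by less than one.

**Proposition 4.5.** *Let $1/(C-1)\le\pi_0\le1$. The suprema of $\mathrm{PoF}^{\rm on}$ and of $\mathrm{PoF}^{\rm off}$ over semi-random instances with $\pi\le\pi_0$ both lie in $[\,C-\lceil1/\pi_0\rceil,\ C-1/\pi_0\,]$. In particular, they coincide when $1/\pi_0$ is an integer.*

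Both statements are proved in Appendix B.6.

### 4.4 Matching with Immediate Assignment

In a bipartite matching market, the policies above commit to serving an agent but may postpone the choice of its resource. This choice can also be made on arrival, at the cost of doubling $L$. Opportunity levels are still computed in the full graph.

**Theorem 4.6.** *Let $M$ be the transversal matroid of a known bipartite graph, in the semi-random setting. The vector $(\rho R(p_c)/\max\{1,2L\})_c$ is implementable by a policy that irrevocably assigns a resource to each agent when it is served. If $\pi\le1/(C-\frac12)$, this policy almost surely outputs a maximum matching.*

*Proof sketch.* We attach each agent in advance to one compatible resource, with loads as balanced as possible. The resulting partition matroid has the same rank as $M$, and it retains at least half of $\sigma(x)$ for every $x\le1/2$. Doubling the weights (6) compensates for this loss. See Appendix B.7. ∎

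### 4.5 Comparing the Two Prices on a Given Instance

A particular market may have a small offline price despite a dominant group. Its online price is then small too. Let $a=0.4776\ldots$ be the positive solution of $a^2e^{1+a}=1$, and let $\beta=1/(1+a)=0.6767\ldots$. Let $\Gamma=0.7454\ldots$ be the Hill–Kertz constant [11, 14].

**Theorem 4.7.** *Consider the semi-random setting.*

1. *If $y\ge0$ and $y(\Lambda)\le R(p(\Lambda))$ for all $\Lambda\subseteq[C]$, then $\beta y$ is implementable. Hence $\mathrm{PoF}^{\rm on}\le\mathrm{PoF}^{\rm off}/\beta<1.478\,\mathrm{PoF}^{\rm off}$.*
2. *The supremum of $\mathrm{PoF}^{\rm on}/\mathrm{PoF}^{\rm off}$ over all $C$, $p$ and partition matroids is at least $1/\Gamma>1.341$.*

The constant $\beta$ is due to Esfandiari and Hajiaghayi [8]. They obtained it for the total weight of agents with i.i.d. weights, by comparing a matroid with its two minors at each step. Part 1 uses a comparison of this kind to control all colors simultaneously and to obtain concentration. Part 2 encodes a hard stopping problem as a fairness requirement. Both are proved in Appendix B.8.

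**Remark 2.** The colors in part 1 can be any finite set of i.i.d. types, for example pairs consisting of a group and an individual weight. Every offline rule can thus be simulated online with the expected service of each type multiplied by exactly $\beta$.

## 5 Conclusions and Limitations

On a known matroid with random groups, opportunity fairness is free online under the same condition as offline: no group has probability above $1/(C-1)$. The statement is exact in expectation in every finite market, and the allocations are integral.

Knowledge of the matroid is needed. If future agents might all be loops, a policy that always produces a basis must serve every agent it can. Its expected outcome is then $kp$, which is generally not opportunity fair. Our semi-random policies also use exact expected ranks and spanning probabilities, and we do not analyze the error from estimating them.

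Three quantitative questions remain open. When $1/\pi$ is not an integer, we have not shown that the exact offline worst case of [5, Theorem 4.8] is attainable online. We do not know the best factor in Theorem 4.6. Finally, the two bounds of Theorem 4.7 do not match.

## A Further Related Works

**The price of fairness:** This measure goes back to [2, 4]. Opportunity fairness, a relative of the Kalai–Smorodinsky solution [13], was introduced in [5], together with the independence index and the semi-random setting. Our offline lower bounds adapt their example of a contested pool beside uncontested resources. The smoothed setting follows the paradigm of [20].

**Online group fairness:** Ma, Xu and Xu [16] maximize the smallest group service rate in online matching. Hosseini et al. [12] study fairness between classes of offline agents, and Zargari et al. [21] study online selection from several classes. These works use other fairness criteria and do not treat general matroids.

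**Prophet inequalities:** Kleinberg and Weinberg [15] obtain half of the offline weight on every matroid with independent weights, and [8] obtains $0.6767$ for i.i.d. weights. Some loss is unavoidable for arbitrary weights, even in rank one [11, 14]. Theorem 4.3 avoids it by locating the fair vector inside $V(M)$.

**Implementation and rounding:** Alaei et al. [1] describe the expected allocations of offline Bayesian rules on a matroid as a polymatroid. Swap rounding [6] turns a lottery over known bases into a concentrated one. Theorem 3.4 has a similar purpose, but its bases depend on colors that have not yet been revealed. The use of a promised future allocation as a state variable comes from dynamic contract theory [19].

## B Missing Proofs

### B.1 Spanning Probabilities

Let $e$ be a non-loop of a matroid $N$. Let $\varphi(x)$ be the probability that $e$ is spanned by a set containing each other element independently with probability $x$. For $S$ not containing $e$,
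$$r_{N/e}(S)=r_N(S+e)-1=r_N(S)-\mathbb 1\{S\text{ spans }e\}.$$
Taking expectations gives
$$R_{N/e}(x)=R_{N\setminus e}(x)-\varphi(x),\qquad R_N(x)=R_{N\setminus e}(x)+x(1-\varphi(x)).\tag{7}$$
The polynomial $\varphi$ is non-decreasing on $[0,1]$. If $e$ is a coloop, then $\varphi\equiv0$. If $e$ is ordinary, then $\varphi(0)=0$, $\varphi(1)=1$, and $0<\varphi<1$ on $(0,1)$.

We use two classical inequalities [17, 3]; see also [9, Section 2.5]. If $h(x)$ is the probability of an increasing event of finitely many independent Bernoulli$(x)$ variables, then
$$x(1-x)h'(x)\ge h(x)(1-h(x)),\qquad h(x^t)\le h(x)^t\quad(t\ge1).$$
Let $e$ be ordinary. The first inequality, with $h=\varphi$, shows that
$$\omega(x)=\frac{\varphi(x)\,(1-x)}{(1-\varphi(x))\,x}\quad\text{is non-decreasing on }(0,1),\tag{8}$$
because its logarithmic derivative is non-negative. Apply the second to $h(q)=1-\varphi(1-q)$, the probability of an increasing event of the set of omitted elements. Since $1-tx\le(1-x)^t$, we obtain
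$$1-\varphi(tx)\le(1-\varphi(x))^t\qquad(t\ge1,\ tx\le1).\tag{9}$$

### B.2 A Technical Lemma

A set of non-negative vectors is *down-closed* if it contains every non-negative vector below one of its points.

**Lemma B.1.** *Attach a down-closed set $K(N)\subseteq[0,r(N)]^C$ to every minor $N$ of $M$, where $r(N)$ is the rank of $N$. Suppose that for every $N$, every element $e$ of $N$ and every $y\in K(N)$, there are vectors $g$, $y^+\in K(N/e)$ and $y^-\in K(N\setminus e)$ such that, with $m=\sum_cg_c$,*

- *$0\le g\le p$, and $m=0$ if $e$ is a loop;*
- *$0\le y^-_c-y^+_c\le1$ for all $c$;*
- *$y\le g+my^++(1-m)y^-$.*

*Then every point of $K(M)$ is implementable.*

*Proof.* The policy maintains a minor $N$ and a promise $y\in K(N)$. It starts from $M$ and the target vector $y^0$. When $e$ arrives, choose $g,y^+,y^-$ as in the statement, and choose $\eta\in[0,1]^C$ such that
$$y_c=\eta_c\bigl(g_c+my_c^++(1-m)y_c^-\bigr)\quad\text{for all }c.$$
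If $e$ has color $c$, *reserve* it with probability $g_c/p_c$.

- If $e$ is reserved, serve it with probability $\eta_c$. Whether or not it is served, move to the state $(N/e,(\eta_dy^+_d)_d)$.
- Otherwise, reject it and move to $(N\setminus e,(\eta_dy^-_d)_d)$.

Loops are never reserved. The reserved set is therefore independent and has at most $k$ elements. Given the history and the identity of $e$, the color of $e$ has law $p$, so $e$ is reserved with probability $m$.

Fix $c$. Let $Z$ be the number of served agents of color $c$ plus the current promise $y_c$. It starts at $y^0_c$. It ends at $X_c$, because the only promise for the empty matroid is $0$. At a given step, let $J$ be the indicator that $e$ is reserved, and put
$$\xi=\mathbb 1\{e\text{ is served and has color }c\}-J\eta_c(y_c^--y_c^+).$$
Then $|\xi|\le J$, and the conditional mean of $\xi$ is $\bar\xi=y_c-\eta_cy_c^-$. The increment of $Z$ is $\xi-\bar\xi$. Thus $Z$ is a martingale and $\mathbb E[X_c]=y^0_c$.

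Let $|\theta|\le1/2$. Since $u-u^2\le\ln(1+u)$ for $|u|\le1/2$, we have $e^{\theta\xi-\theta^2J}\le1+\theta\xi$. The conditional mean of $e^{\theta(\xi-\bar\xi)-\theta^2J}$ is therefore at most $(1+\theta\bar\xi)e^{-\theta\bar\xi}\le1$. Iterating over all steps and using $\sum J\le k$ gives
$$\mathbb E\bigl[e^{\theta(X_c-y^0_c)}\bigr]\le e^{\theta^2k}.$$
For $t\le k$, Markov's inequality with $\theta=\pm t/(2k)$ gives the tail bound. For $t>k$ the probability is zero. ∎

### B.3 Proof of Theorem 3.4

Let $K(N)$ be the set of non-negative vectors dominated by a point of $V(N)$. It suffices to check the hypothesis of Lemma B.1 for $y=\sum_d\lambda_dv^d(N)$, where $\lambda$ is a probability vector. Put
$$y^+=\sum_d\lambda_dv^d(N/e),\qquad y^-=\sum_d\lambda_dv^d(N\setminus e).$$
If $e$ is a loop, then $y=y^+=y^-$, and we take $g=0$. If $e$ is a coloop, then $y^+=y^-$ and $y=p+y^+$ by (2) and (7), and we take $g=p$.

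Let $e$ be ordinary, and write $\varphi_d=\varphi(p_d)$ and $\omega_d=\omega(p_d)$. Deleting $e$ preserves the rank, and contracting it lowers the rank by one. Hence (2) and (7) give
$$v^d(N)-v^d(N\setminus e)=p_d\,\frac{1-\varphi_d}{1-p_d}(\mathbf 1_d-p),$$
$$v^d(N\setminus e)-v^d(N/e)=\mathbf 1_d-\frac{1-\varphi_d}{1-p_d}(\mathbf 1_d-p).$$
The second vector has entry $\varphi_d$ at $d$ and entry $p_c(1-\varphi_d)/(1-p_d)$ at $c\neq d$. It is a probability vector, so $0\le y_c^--y_c^+\le1$.

**The acceptance probabilities.** Define
$$w_d=\lambda_d\frac{1-\varphi_d}{1-p_d},\qquad W=\sum_dw_d>0,\qquad m=\frac1W\sum_dp_dw_d\in(0,1).$$
The two identities become
$$y_c-y_c^-=p_cw_c-p_cmW,\qquad y_c^--y_c^+=\lambda_c-w_c+p_cW.$$
Set $g=y-my^+-(1-m)y^-$. Then $g_c=p_cw_c+m(\lambda_c-w_c)$, so
$$\sum_cg_c=mW+m(1-W)=m,$$
as required. The definitions give $\lambda_d=w_d(1-p_d+p_d\omega_d)$, and hence
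$$\frac{g_c}{p_c}=w_c(1-m+m\omega_c)=\frac1W\sum_dw_cw_d(1-p_d+p_d\omega_c).\tag{10}$$
In particular $g_c\ge0$.

**They are at most one.** If $p_d\ge p_c$, then $p_d\omega_c\le p_d\omega_d$ by (8). If $p_d<p_c$, then $p_d\omega_c\le p_c\omega_c$. In both cases $p_d\omega_c\le p_d\omega_d+p_c\omega_c$. Since $w_cp_c\omega_c\le\lambda_c$, this gives
$$w_cw_d(1-p_d+p_d\omega_c)\le w_c\lambda_d+w_d\lambda_c.$$
We use this bound for $d\ne c$. The term $d=c$ in (10) equals $w_c\lambda_c$. Summing,
$$\frac{g_c}{p_c}\le\frac{w_c+(W-w_c)\lambda_c}{W}\le1.$$

Lemma B.1 now shows that every point of $K(M)$ is implementable. If $y\in V(M)$, then $\mathbb E[\sum_cX_c]=k$, so the served set is almost surely a basis. ∎

### B.4 Proof of Theorem 4.1

Let $\alpha=\rho/(C-1)$ and $T=\sum_c\bar r_c-k=(1-\rho)\sum_c\bar r_c$. By Lemma 3.2, under any priority policy the deficits $r(E_c)-X_c$ are non-negative and sum to $\sum_cr(E_c)-k$. The expected deficit of group $c$ is thus at most $\min\{\bar r_c,T\}$, and it is zero when $c$ has priority.

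If $T=0$, any priority policy has level $1$. Otherwise define
$$\lambda_c=\max\Bigl\{0,\ 1-(1-\alpha)\max\{1,\bar r_c/T\}\Bigr\}\le\alpha.$$
If each group $c$ has priority with probability at least $\lambda_c$, then
$$\mathbb E[X_c]\ge\bar r_c-(1-\lambda_c)\min\{\bar r_c,T\}\ge\alpha\bar r_c.$$

It remains to show that $\sum_c\lambda_c\le1$. This is immediate if $C\alpha\le1$. If some $\lambda_c$ vanishes, the sum is at most $(C-1)\alpha=\rho\le1$. In the remaining case,
$$\sum_c\lambda_c\le C-(1-\alpha)\frac{\sum_c\bar r_c}T=C-\frac{1-\alpha}{1-\rho}.$$
This is at most $1$, because $1-\alpha-(C-1)(1-\rho)=(C-2)(C\alpha-1)\ge0$. ∎

### B.5 Proof of Theorem 4.2

Let $\delta=\varepsilon/C$.

**Upper bound.** The bound $C-1$ is Theorem 4.1. Every agent has each color with probability at least $\delta$, so a fixed basis gives each group at least $\delta k$ in expectation. In particular $\bar r_c>0$. Put
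$$\alpha=\sqrt{\rho\delta},\qquad b_c=\frac{\delta k}{2\bar r_c},\qquad\lambda_c=\max\{0,\alpha-b_c\}.$$
Since $\alpha-b_c\le\alpha^2/(4b_c)$,
$$\sum_c\lambda_c\le\frac{\alpha^2\sum_c\bar r_c}{2\delta k}=\frac12.$$
Give priority to $c$ with probability $\lambda_c$, and serve a fixed basis with the remaining probability. Then $\mathbb E[X_c]\ge\lambda_c\bar r_c+\delta k/2\ge\alpha\bar r_c$. The price is at most $\rho/\alpha=\sqrt{\rho C/\varepsilon}$.

**Lower bound.** Let $\ell=\min\{C-1,\lfloor\delta^{-1/2}\rfloor\}\ge1$. Take $U_{1,\ell}$ with base colors $1,\dots,\ell$, together with $\ell$ coloops of base color $C$. The rank is $\ell+1$ and there are $2\ell$ agents, so $\rho\ge(\ell+1)/(2\ell)$. For $\Lambda=[\ell]$,
$$\sum_{c\in\Lambda}\bar r_c\ge(1-\varepsilon)\ell,\qquad\mathbb E[r(E_\Lambda)]\le1+\ell^2\delta\le2.$$
By (1), $\mathrm{PoF}^{\rm off}\ge(1-\varepsilon)(\ell+1)/4$. Finally, $\ell+1\ge\min\{C,\delta^{-1/2}\}$. ∎

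### B.6 Proofs of Corollary 4.4 and Proposition 4.5

Both proofs use the direct sum of $U_{1,n}$ and $f$ coloops. As $n\to\infty$, we have $R(x)\to1+fx$ for every $x>0$. The term of (1) indexed by a non-empty $\Lambda$ therefore tends to
$$\frac{1+f}{C+f}\cdot\frac{|\Lambda|+fp(\Lambda)}{1+fp(\Lambda)}.\tag{11}$$

*Proof of Corollary 4.4.* Theorem 4.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. Suppose that $\pi>1/(C-1)$, and let $\Lambda$ consist of all groups except a largest one. The numerator of (11) exceeds its denominator by $f((C-1)\pi-1)-1$, which is positive for large $f$. This proves $3\Rightarrow1$.

Now assume condition 1. The policy implements $y^*=(\rho R(p_c))_c$, whose total is $k$, so it almost surely serves a basis. Since $R(x)/x$ is non-increasing, $\sum_dR(p_d)\le R(p_{\min})/p_{\min}$. Hence
$$R(p_c)\ge y^*_c\ge\rho R(p_{\min})\ge kp_{\min}.$$

The variable $r(E_c)$ also satisfies the tail bound of Definition 3.3 around its mean. Indeed, a policy implementing $v^c$ has $X_c\le r(E_c)$ with equal means, so these two variables agree almost surely.

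Apply the $2C$ tail bounds with $t=\zeta kp_{\min}$. With the stated probability, every $X_c$ and every $r(E_c)$ is within a factor $1\pm\zeta$ of its mean. The claim follows from $\bigl(\frac{1-\zeta}{1+\zeta}\bigr)^2\ge1-4\zeta$. ∎

*Proof of Proposition 4.5.* The upper bound is Theorem 4.3. Let $j=\lceil1/\pi_0\rceil\le C-1$. Give $j$ groups probability $(1-f^{-2})/j$ each. Let $\Lambda$ consist of the other $C-j$ groups, which share the mass $f^{-2}$ equally. For large $f$ we have $\pi\le\pi_0$, and (11) tends to $C-j$ as $f\to\infty$. ∎

### B.7 Proof of Theorem 4.6

**A partition matroid of the same rank.** Isolated agents are loops and can be ignored. Attach every other agent to one adjacent resource so as to minimize $\sum_jn_j^2$, where $n_j$ is the number of agents attached to resource $j$. This is an optimal semi-matching in the sense of [10]. Let $M'$ be the partition matroid that allows at most one attached agent per resource. A policy for $M'$ assigns resources immediately.

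Draw an arc $j\to j'$ if some agent attached to $j$ is adjacent to $j'$. If $j'$ is reachable from $j$, then $n_{j'}\ge n_j-1$. Otherwise, shifting one agent along each arc of a simple path would decrease $\sum_jn_j^2$.

For an integer $h\ge1$, let $J_h$ consist of the resources of load greater than $h$ and all resources reachable from them. Loads are at least $h$ in $J_h$ and at most $h$ outside it. Agents attached to $J_h$ have all their neighbors in $J_h$. Hence, for every set $S$ of agents,
$$r(S)\le|J_h|+|\{e\in S: e\text{ is attached outside }J_h\}|.$$
Taking $h=1$ and $S=E$ shows that $k$ is at most the number of resources with positive load. The reverse inequality is clear, so $M'$ has rank $k$. Taking expectations and subtracting $kx$ gives
$$\sigma(x)\le\sum_{j\in J_h}(1-x)+\sum_{j\notin J_h,\ n_j\ge1}x(n_j-1).\tag{12}$$
The corresponding function for $M'$ is $\tilde\sigma(x)=R_{M'}(x)-kx=\sum_{j:n_j\ge1}G(n_j)$, where
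$$G(n)=(1-x)\bigl(1-(1-x)^{n-1}\bigr)=x\sum_{i=1}^{n-1}(1-x)^i.$$

**Claim:** $\sigma(x)\le2\tilde\sigma(x)$ for $0<x\le1/2$.

Suppose first that $x\le1/3$. Let $h\ge3$ be the least integer with $(1-x)^{h-1}\le1/2$. For $n\ge h$ we have $2G(n)\ge1-x$.

We also have $(1-x)^h\ge1/4$. For $h=3$ this follows from $x\le1/3$, and for $h\ge4$ it follows from $(1-x)^h\ge(1-x)^{2(h-2)}>1/4$. For $n\le h$, the AM–GM inequality then gives
$$G(n)\ge x(n-1)(1-x)^{n/2}\ge x(n-1)/2.$$
Each term of (12) is thus at most $2G(n_j)$.

Suppose next that $1/3<x\le1/2$. Average (12) for $h=2$ and $h=3$, with weights $x$ and $1-x$. The contribution of a resource is bounded as follows.

- Load $1$ contributes $0$.
- Load $2$ contributes at most $x(1-x)+(1-x)x=2G(2)$.
- Load $3$ contributes at most $x(1-x)+(1-x)2x\le2x(1-x)(2-x)=2G(3)$.
- Load $n\ge4$ contributes $1-x\le2G(n)$, since $(1-x)^3\le1/2$.

This proves the claim.

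**Conclusion.** The proof of Theorem 4.3, applied to $M'$, shows that $kp\in V(M')$. This settles the case $\sigma\equiv0$. Otherwise, take $\lambda_d$ from (6), computed in $M$. If $\lambda_d>0$, then $p_d<\pi$, so $p_d\le1/2$. The weights $\tilde\lambda_d=\lambda_d\sigma(p_d)/\tilde\sigma(p_d)$ therefore sum to at most $2L$. By (3),
$$y^*=kp+\sum_d\tilde\lambda_d\bigl(v^d(M')-kp\bigr).$$
As before, $y^*/\max\{1,2L\}$ is dominated by a point of $V(M')$, and Theorem 3.4 applies to $M'$. If $\pi\le1/(C-\frac12)$, then $2L\le1$, and the policy almost surely serves $k$ agents. ∎

### B.8 Proof of Theorem 4.7

The following lemma is the one-step comparison behind the constant of [8], in the form that we need.

**Lemma B.2.** *For every non-loop $e$ of a matroid $N$, there is $m\in[0,1]$ such that*
$$\beta\bigl(m\varphi(x)+x(1-\varphi(x))\bigr)\le\min\{x,m\}\qquad\text{for all }x\in[0,1].$$

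*Proof.* For a coloop, take $m=1$. For an ordinary element, choose $m\in(0,1)$ with $1-\varphi(m)=e^{-a}$.

If $x\le m$, then (9) gives $\varphi(x)\le1-e^{-ax/m}\le ax/m$. The bracket is thus at most $(1+a)x$.

If $x=tm$ with $t\ge1$, the bracket equals $m+(x-m)(1-\varphi(x))$. By (9), this is at most
$$m+m(t-1)e^{-at}\le m+\frac{m\,e^{-1-a}}{a}=(1+a)m.\qquad∎$$

*Proof of part 1.* We apply Lemma B.1 to
$$K(N)=\{y\ge0: y(\Lambda)\le\beta R_N(p(\Lambda))\text{ for all }\Lambda\}.$$
For a loop, take $g=0$ and $y^+=y^-=y$. For a non-loop, take $m$ from Lemma B.2. By (7),
$$\beta R_N(x)\le F(x):=\min\{x,m\}+m\beta R_{N/e}(x)+(1-m)\beta R_{N\setminus e}(x).$$
The function $F$ is concave and non-decreasing, with $F(0)=0$. Hence $\Lambda\mapsto F(p(\Lambda))$ is monotone and submodular, and its polymatroid contains $K(N)$.

An ordering of the colors cuts $[0,1]$ into consecutive intervals of lengths $p_c$. For a function $H$, let $\Delta H$ be the vector of its increments over these intervals. By Edmonds' greedy theorem [7], every point of the polymatroid is dominated by an average of the vectors $\Delta F$ over some distribution of orderings.

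Fix such a distribution for $y\in K(N)$. Let $g$, $y^+$ and $y^-$ be the averages of $\Delta\min\{\cdot,m\}$, $\beta\Delta R_{N/e}$ and $\beta\Delta R_{N\setminus e}$, respectively. Then $0\le g\le p$, $\sum_cg_c=m$, and $y\le g+my^++(1-m)y^-$. The greedy theorem also gives $y^+\in K(N/e)$ and $y^-\in K(N\setminus e)$. By (7), $y^--y^+$ is the average of $\beta\Delta\varphi$, whose entries lie in $[0,1]$.

Lemma B.1 therefore applies. Taking for $y$ the largest offline fair vector gives the bound on the price. ∎

*Proof of part 2.* Fix $\eta\in(0,1)$. By [11, 14], there are $n$ i.i.d. non-negative variables, with expected maximum $\mu\in(0,\infty)$, for which every stopping rule earns at most $(\Gamma+\eta)\mu$. By truncating and rounding an example for a smaller $\eta$, we may assume that they take finitely many values $u_i$, with probabilities $q_i>0$. Let $z_i>0$ be the probability that the maximum equals $u_i$, so that $\mu=\sum_iz_iu_i$.

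Let $M$ be the direct sum of $b$ copies of $U_{1,n}$ and one copy of $U_{1,n'}$, where $b\ge\max_iu_i/(\eta\mu)$. For each $i$, create $h_i=\lceil hz_i\rceil$ colors, each of probability $q_i/h_i$, and give their agents the value $u_i$. Choose $h$ large, and then $n'$ large, so that
$$z_i/h_i\ge(1-\eta)/h\quad\text{for all }i,\qquad 1-\eta\le R(p_c)\le1+\eta\quad\text{for all }c.$$
This is possible because the $b$ copies contribute at most $bnp_c$ to $R(p_c)$, while the contribution of $U_{1,n'}$ tends to $1$.

An offline rule can serve the first agent of maximum value in each of the $b$ copies. Each color of value $u_i$ then receives $bz_i/h_i$ in expectation. The best offline level thus satisfies
$$\alpha^{\rm off}\ge\frac{(1-\eta)\,b}{(1+\eta)\,h}.$$

Now fix an arrival order and an online policy of level $\alpha$. The expected total value that it serves is at least $\alpha(1-\eta)\sum_ih_iu_i\ge\alpha(1-\eta)h\mu$. On each copy of $U_{1,n}$ the policy is a randomized stopping rule, because all its other observations are independent of the values in that copy. The expected total value is therefore at most $b(\Gamma+\eta)\mu+\max_iu_i\le b(\Gamma+2\eta)\mu$. Combining these bounds,
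$$\frac{\mathrm{PoF}^{\rm on}}{\mathrm{PoF}^{\rm off}}\ge\frac{(1-\eta)^2}{(1+\eta)(\Gamma+2\eta)}.$$
Letting $\eta\to0$ concludes the proof. ∎
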